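# Optimal Learning of Assignments under Every Communication Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can the slots of a page coordinate their ads if each slot gets only a few chances to speak? Which rewards should be fed to the learners that control them? We answer both questions exactly, for every fixed schedule of who hears whom and every finite family of user utilities, submodular or not. The optimal ratio $\rho$ is the worst-case performance of *posterior sampling* over the information structures that respect the schedule. On $N$ users, messages of $O(N\log N)$ bits achieve $\rho-\varepsilon$, whereas $\rho+\varepsilon$ requires $2^{\Omega(N)}$ bits, even for estimating the optimal value. Online, one experts algorithm per turn achieves $\rho$-regret $O(\sqrt{T\log n})$, and no low-bandwidth learner wired in the same way has a better ratio at a comparable rate. For coverage utilities, $\rho=(K+1)/(2K)$ when $K$ positions speak once in order, and $\rho=23/32$ when two speak simultaneously. The latter closes the gap left by Braverman, Mao and Weinberg for estimating welfare in two-bidder auctions.

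## 1 Introduction

Suppose that a page has $K$ positions, each with its own large inventory of ads, and that a user's response depends jointly on all the ads displayed. Golovin, Krause and Streeter [10] showed that, for monotone submodular rewards, the positions can be handled one at a time. Their algorithm TABULARGREEDY sweeps through the positions $C$ times, and on each visit the position contributes one item in response to the earlier contributions. Their online algorithm TGBANDIT puts a no-regret learner in charge of each visit, so that information flows only from earlier learners to later ones. One sweep guarantees half the optimum, and many sweeps approach $1-1/e$.

This design makes two choices: who hears whom, and what each participant optimizes. It is natural to ask for the best that can be done once the first choice is fixed. Versions of this question have been studied in streaming, distributed coverage, multi-agent control and combinatorial auctions. Each objective and each pattern of communication has needed its own algorithm and its own hard instance. Tight constants are rare, even for two participants who speak once.

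We show that all schedules and all finite utility families have a common answer. Imagine that the optimal assignment is hidden, and that each speaker knows something about how it serves a random user. The only restriction is that a speaker knows at least as much as those it has heard. Each speaker guesses its own part of the optimum by sampling from its posterior. The worst-case quality of these guesses is exactly the best ratio attainable with subexponential communication.

This paper contributes: (*i*) an offline protocol, PRICEDTABLE, that attains this ratio, with a matching exponential lower bound, (*ii*) an online version whose ratio is optimal for its wiring, and (*iii*) an evaluation of the ratio for several basic schedules.

## 2 The scheduled assignment problem

Fix a number $K$ of positions, a finite alphabet $\Sigma$, and a finite family $\Gamma$ of functions $g:\Sigma^K\to[0,1]$, not all zero. A user $u$ has a *type* $g_u\in\Gamma$. An item $x$ shows this user a symbol $x(u)\in\Sigma$, such as its relevance. Position $k$ has a list $P_k$ of at most $n$ items. An *assignment* $S=(x_1,\dots,x_K)$ takes one item from each list, and its utility for $u$ is $g_u(x_1(u),\dots,x_K(u))$.

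A *schedule* is a partially ordered set of $J$ *turns*. Turn $v$ belongs to a position $k(v)$, and $w\prec v$ means that $v$ hears $w$. The turns of each position form a nonempty chain, and $r$ denotes the largest number of turns of any position. For example, $C$ sweeps form a chain of $CK$ turns, and one simultaneous round is an antichain of $K$ turns. A *selection* $\tau$ chooses one turn $\tau(k)$ of each position $k$. Asymptotic notation hides dependence on $K$, $\Sigma$, $\Gamma$ and the schedule.

**The Offline Problem.** There are $N$ users with public types, and only position $k$ knows $P_k$. Let $f(S)$ be the average utility of $S$, and let $\mathsf{OPT}=\max_S f(S)$. At turn $v$, position $k(v)$ sends a message that may depend on its list and on the messages of turns $w\prec v$. Shared randomness and unlimited computation are allowed. A referee sees the types and all messages.

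A protocol has *search ratio* $\alpha$ if, on every instance, the referee outputs the indices of an assignment $S$ with $\mathbb E f(S)\ge\alpha\,\mathsf{OPT}$. It has *estimation ratio* $\alpha$ if the referee outputs a number in $[\alpha\,\mathsf{OPT},\mathsf{OPT}]$ with probability at least $2/3$.

**The Online Problem.** One user arrives on each of $T$ rounds, and $f_t$ denotes that user's utility function. A *wired learner* has one module per turn and a referee, who chooses an assignment $S_t$ before user $t$ is revealed. Module $v$ then sees the user's type and the symbols of the items in $P_{k(v)}$.

Each module may send $b$ bits per round, before or after the user is revealed, to its successors and to the referee. Nothing flows backwards: in particular, modules are not told the referee's choice or reward. The *$\alpha$-regret* is
$$\alpha\max_S\sum_{t=1}^T f_t(S)-\mathbb E\sum_{t=1}^T f_t(S_t).$$

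**The Threshold.** An *information structure* is a finite probability space carrying a random type $g\in\Gamma$, a random vector $z\in\Sigma^K$, and a $\sigma$-field $\mathcal F_v$ for each turn. We require that $g$ be measurable in every $\mathcal F_v$, and that $\mathcal F_w\subseteq\mathcal F_v$ whenever $w\prec v$. Let $\pi_v$ be the conditional distribution of $z_{k(v)}$ given $\mathcal F_v$.

For distributions $p_1,\dots,p_K$ on $\Sigma$, write $\bar g(p_1,\dots,p_K)$ for the mean of $g$ on independent samples from them. Define
$$V(\tau)=\mathbb E\,\bar g(\pi_{\tau(1)},\dots,\pi_{\tau(K)}),\qquad\qquad \rho=\inf\ \frac{\max_\tau V(\tau)}{\mathbb E\,g(z)}, \tag{2.1}$$
where the infimum is over information structures with $\mathbb E\,g(z)>0$. A space with one outcome shows that $\rho\le1$. The definition mentions neither items nor messages, but it limits every protocol.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is $c>0$ such that the following holds for all large $N$, with $M=\lfloor e^{cN}\rfloor$ and $n=M^r$.*

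(a) *No protocol with messages of at most $\sqrt M$ bits has search ratio or estimation ratio $\rho+\varepsilon$.*

(b) *Every wired learner with $Tb\le\sqrt M=n^{1/(2r)}$ has $(\rho+\varepsilon)$-regret at least $cT$ on some sequence of users.*

Appendix A contains the proof. In §3 and §4 we match both parts.

**Subsumed Models.** *Coverage* is the case $\Sigma=\{0,1\}$ and $\Gamma=\{\mathrm{OR}\}$, which is the diverse ranking model of [15]. With more types, we obtain the users of [10] who inspect some of the positions and value a concave function of the number of relevant ads there. If a symbol records a click probability and a bid from finite sets, we obtain the Markovian users of [10] with revenue as the objective, which need not be monotone or submodular. In all these models TABULARGREEDY is a protocol for $C$ sweeps, and full-information TGBANDIT is a wired learner.

Coverage also describes auctions with *binary XOS* bidders. Users are goods, items are sets of goods, and bidder $k$ values a bundle $B$ at $\max_{x\in P_k}|x\cap B|$. The optimal welfare is then $N\cdot\mathsf{OPT}$.

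## 3 An approximation algorithm for the offline problem

### 3.1 Prices for forecasts

A real speaker has no posterior. It does have a distribution over its own items, which induces, for each user, a *forecast* of the symbol that it will show. The following lemma says that the failure of forecasts to be posteriors can be paid for with linear prices, and that each speaker can compute its prices from what it hears.

Let $A_m$ be the set of distributions on $\Sigma$ whose probabilities are multiples of $1/m$. Fix a rule that rounds any distribution to a member of $A_m$ within total variation distance $|\Sigma|/m$. Let $e_\sigma$ be the point mass at $\sigma$. We will use the elementary facts
$$\max_{h\in[0,1]^\Sigma}\langle h,p-q\rangle=d_{\rm TV}(p,q),\qquad |\bar g(p_1,\dots,p_K)-\bar g(q_1,\dots,q_K)|\le\sum_k d_{\rm TV}(p_k,q_k). \tag{3.1}$$
For a vector $a=(a_v)$ of forecasts, write $a_\tau=(a_{\tau(1)},\dots,a_{\tau(K)})$ and $a_{\preceq v}=(a_w)_{w\preceq v}$.

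**Lemma 2.** *For every $m$ there are a distribution $\lambda$ on selections and price vectors $h_v(g,a_{\preceq v})\in[0,1]^\Sigma$ such that, for all $g\in\Gamma$, $z\in\Sigma^K$ and $a\in A_m^J$,*
$$\sum_\tau\lambda_\tau\,\bar g(a_\tau)+\sum_v\big\langle h_v(g,a_{\preceq v}),\,e_{z_{k(v)}}-a_v\big\rangle\ \ge\ \rho\,g(z). \tag{3.2}$$

*Proof.* Consider the zero-sum game in which the maximizer chooses $(\lambda,h)$, the minimizer chooses a distribution of $(g,z,a)$, and the payoff is the expected difference between the two sides of (3.2). Both strategy sets are polytopes, and the payoff is affine in each strategy. By the minimax theorem, it suffices to find a response with nonnegative payoff to each distribution.

Given a distribution, let $\mathcal F_v$ be generated by $(g,a_{\preceq v})$. This is an information structure, with posteriors $\pi_v$. Conditioning on $\mathcal F_v$ turns the $v$th price term into $\langle h_v,\pi_v-a_v\rangle$. By (3.1), the best response therefore makes the expected left side equal to
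$$\max_\tau\mathbb E\,\bar g(a_\tau)+\sum_v\mathbb E\,d_{\rm TV}(\pi_v,a_v)\ \ge\ \max_\tau V(\tau)\ \ge\ \rho\,\mathbb E\,g(z).\qquad\square$$

The pair $(\lambda,h)$ does not depend on the instance. It can be found in advance by a linear program of size polynomial in $m$, which maximizes the coefficient of $g(z)$ in (3.2).

### 3.2 A protocol with optimal approximation ratio

A speaker would like no item of its own to outscore its forecast at the prices that this forecast generates. The prices may be discontinuous, so such a fixed point need not exist. An experts algorithm provides the same guarantee on average.

We use Hedge [7, Theorem 2.2]. Given at most $n$ actions and a horizon $T$, it deterministically produces distributions $D^1,\dots,D^T$ such that, for any rewards $R^t(x)\in[0,1]$ and any action $o$,
$$\sum_{t=1}^T\Big(R^t(o)-\mathbb E_{x\sim D^t}R^t(x)\Big)\le\sqrt{(T\ln n)/2}. \tag{3.3}$$
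The rewards $R^t$ may depend on $D^t$.

---

**Algorithm:** PRICEDTABLE

**Input**: integers $m$ and $T$, prices $h$ from Lemma 2

**At turn** $v$, having heard $a_w(u)$ for every $w\prec v$ and every user $u$:

1. Run Hedge on $P_{k(v)}$ for $T$ steps. At step $t$:
   - for each $u$, let $a_v^t(u)\in A_m$ be the rounded distribution of $x(u)$ for $x\sim D^t$;
   - give each item $x$ the reward $\frac1N\sum_u\big\langle h_v\big(g_u,(a_w(u))_{w\prec v},a_v^t(u)\big),\,e_{x(u)}\big\rangle$.
2. Choose $t$ uniformly from $[T]$. Set $D_v=D^t$ and $a_v=a_v^t$, and draw $x_v\sim D_v$.
3. Send the forecasts $a_v$, and the index and symbols of $x_v$.

**Referee:** return the best of the assignments $x_\tau=(x_{\tau(1)},\dots,x_{\tau(K)})$, together with its value.

---

**Theorem 3.** *PRICEDTABLE returns an assignment $S$ with*
$$\mathbb E f(S)\ \ge\ \rho\cdot\mathsf{OPT}-J\left(\sqrt{\frac{\ln n}{2T}}+\frac{2|\Sigma|}{m}\right).$$
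*Consequently, for every fixed $\varepsilon>0$, search ratio and estimation ratio $\rho-\varepsilon$ are achievable in polynomial time with messages of $O(N\log N+\log n)$ bits.*

*Proof.* Let $(o_1,\dots,o_K)$ be optimal, and let $p_v(u)$ be the unrounded distribution of $x(u)$ for $x\sim D_v$. Put $H_v(u)=h_v(g_u,a_{\preceq v}(u))$. Conditionally on the messages heard at $v$, inequality (3.3) bounds the expectation of $\frac1N\sum_u\langle H_v(u),e_{o_{k(v)}(u)}-p_v(u)\rangle$ by $\sqrt{\ln n/(2T)}$. Hence
$$\mathbb E\,\frac1N\sum_u\big\langle H_v(u),\,e_{o_{k(v)}(u)}-a_v(u)\big\rangle\le\sqrt{\frac{\ln n}{2T}}+\frac{|\Sigma|}m. \tag{3.4}$$

No distribution $D_v$ depends on any sampled item. Given all the $D_v$, the items $x_v$ are therefore independent. By (3.1), every selection satisfies
$$\mathbb E f(x_\tau)\ge\mathbb E\,\frac1N\sum_u\bar g_u(a_\tau(u))-\frac{K|\Sigma|}m. \tag{3.5}$$
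Apply (3.2) to each user with $z=(o_1(u),\dots,o_K(u))$, average over users, and substitute (3.4) and (3.5). The first claim follows, because $K\le J$ and the best selection is at least as good as the $\lambda$-average.

Let $\gamma$ be the smallest positive value taken by a function in $\Gamma$. Either $\mathsf{OPT}=0$ or $\mathsf{OPT}\ge\gamma/N$. Choosing $m=O(N/\varepsilon)$ and $T=O(N^2\varepsilon^{-2}\log n)$ makes the additive error at most $\varepsilon\gamma/(2N)$, which gives search ratio $\rho-\varepsilon/2$.

The returned value never exceeds $\mathsf{OPT}$, so it is at least $(\rho-\varepsilon)\mathsf{OPT}$ with probability at least $\varepsilon/2$. The best value from $\lceil4/\varepsilon\rceil$ independent parallel runs has estimation ratio $\rho-\varepsilon$. $\square$

Theorems 1 and 3 give a dichotomy: every ratio below $\rho$ costs nearly linear communication, and every ratio above it costs exponential communication. They also show that estimating the optimum has the same threshold as finding a good assignment.

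## 4 An algorithm for online learning of assignments

PRICEDTABLE already contains one learner per turn. To obtain an online algorithm, we run these learners concurrently and show them one user at a time.

---

**Algorithm:** ONLINEPRICEDTABLE

Set $m=|\Sigma|T$ and take $(\lambda,h)$ from Lemma 2. Each module $v$ runs Hedge on $P_{k(v)}$.

**On round** $t$:

1. Each module independently proposes an item $x_v\sim D_v^t$. The referee draws $\tau\sim\lambda$ and plays $x_\tau$.
2. User $u$ is revealed. Each module sends $a_v$, the rounded distribution of $x(u)$ for $x\sim D_v^t$.
3. Module $v$ feeds back $\langle h_v(g_u,a_{\preceq v}),e_{x(u)}\rangle$ as the reward of each $x\in P_{k(v)}$.

---

**Theorem 4.** *ONLINEPRICEDTABLE is a wired learner with $b=O(\log n+\log T)$. On every sequence of users, its $\rho$-regret is at most*
$$J\sqrt{(T\ln n)/2}+2J.$$

*Proof.* Fix an assignment $(o_1,\dots,o_K)$. On each round, apply (3.2) with $z_k=o_k(u)$, and sum over rounds. By (3.3), the price terms of any one module total at most $\sqrt{(T\ln n)/2}+T|\Sigma|/m$. By (3.1), the remaining terms on the left exceed the expected total reward by at most $TK|\Sigma|/m$. Finally, $T|\Sigma|/m=1$ and $K\le J$. $\square$

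Thus the average $\rho$-regret falls below any fixed constant after $O(\log n)$ rounds. By Theorem 1(b), a learner with the same wiring and bandwidth needs $n^{\Omega(1)}$ rounds to do this at any larger ratio.

## 5 Evaluation

We now evaluate (2.1) analytically. For coverage, let $p_v=\mathbb P[z_{k(v)}=1\mid\mathcal F_v]$, so that $V(\tau)=\mathbb E[1-\prod_k(1-p_{\tau(k)})]$. When bounding $\rho$ from below, we may assume that at most one coordinate of $z$ equals $1$, and we call that position the *owner*. Indeed, erasing all but the first $1$ preserves $\mathrm{OR}(z)$ and cannot increase any $p_v$. In §5.1–§5.3 each position has one turn, so we identify turns with positions and omit $\tau$.

### 5.1 Two simultaneous positions

**Theorem 5.** *For coverage with two positions that speak once, simultaneously, $\rho=23/32$.*

*Proof.* Write $p=p_1$ and $q=p_2$, and consider
$$Q=\tfrac9{32}(z_1+z_2)-pq+(p-z_1)\big(\tfrac p2+\tfrac14\big)+(q-z_2)\big(\tfrac q2+\tfrac14\big).$$
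For $z=(1,0)$ this equals $\frac12(p-q-\frac14)^2$, and the case $z=(0,1)$ is symmetric. For $z=(0,0)$ it equals $\frac12(p-q)^2+\frac14(p+q)$. So $Q\ge0$.

The last two terms of $Q$ have mean zero, because $p$ and $q$ are posteriors. Hence $\mathbb E[pq]\le\frac9{32}\mathbb E[z_1+z_2]$, and $V=\mathbb E[p+q-pq]\ge\frac{23}{32}\mathbb E[z_1+z_2]$.

For the upper bound we use the extremal pair of posteriors of Arieli *et al.* [3]:

| probability | 3/8 | 1/8 | 1/8 | 3/8 |
|---|---|---|---|---|
| owner | 1 | 2 | 1 | 2 |
| $p$ | 3/4 | 3/4 | 1/4 | 1/4 |
| $q$ | 1/2 | 1 | 0 | 1/2 |

Let $p$ generate $\mathcal F_1$ and let $q$ generate $\mathcal F_2$. Then $p$ and $q$ are the posteriors, and $V=1-\mathbb E[pq]=23/32$. $\square$

For two binary XOS bidders, Braverman, Mao and Weinberg [6] gave a simultaneous protocol with ratio $23/32\approx0.719$. They proved that estimating the welfare beyond $3/4-1/108\approx0.741$ takes exponential communication. Theorems 1 and 5 show that $23/32$ is the exact threshold.

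### 5.2 One sweep

**Theorem 6.** *For coverage with $K$ positions that speak once in order, $\rho=\rho_K:=(K+1)/(2K)$.*

*Proof.* We prove $V\ge\rho_K\,\mathbb P[z\ne0]$ by induction. The case $K=1$ is immediate. For $K\ge2$, condition on an atom of $\mathcal F_1$. Let $p=p_1$, and let $s\le1-p$ be the conditional probability that a later position is the owner. By induction, the conditional value is at least $p+(1-p)\rho_{K-1}s$.

We must show that this is at least $\rho_K(p+s)$. Both sides are affine in $s$, and the case $s=0$ is clear. For $s=1-p$,
$$1-s+\rho_{K-1}s^2\ \ge\ 1-\frac1{4\rho_{K-1}}=\rho_K.$$

For the upper bound, let the owner $j$ be uniform in $[K]$, and let $\mathcal F_k$ reveal $\min\{j,k\}$. Then $p_k=1/(K-k+1)$ for $k\le j$, and $p_k=0$ otherwise. Thus $1-\prod_k(1-p_k)=j/K$, whose mean is $\rho_K$. $\square$

The factor $1/2$ of the locally greedy algorithm in [10] can therefore be improved by exactly $1/(2K)$ for coverage, and by no more.

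### 5.3 Arbitrary wirings

**Theorem 7.** *For coverage with one turn per position, let $W$ be the size of the largest antichain of the schedule. Then $\frac1{6\sqrt W}\le\rho\le\frac2{\sqrt W}$.*

*Proof.* By Dilworth's theorem, the positions can be partitioned into $W$ chains. Let $\Lambda=\sum_kp_k$, so that $\mathbb E\Lambda=\mathbb P[z\neq0]$ and $V\ge\mathbb E[1-e^{-\Lambda}]$.

Let $s_k$ be the sum of $p_j$ over the positions $j\preceq k$ in the chain of $k$. It is $\mathcal F_k$-measurable. Since there is at most one owner,
$$V\ge\mathbb E\sum_kz_k(1-e^{-s_k})=\mathbb E\sum_kp_k(1-e^{-s_k})\ge\mathbb E\big[W\psi(\Lambda/W)\big],$$
where $\psi(s)=\int_0^s(1-e^{-y})\,dy$. The last step bounds the sum along each chain by this integral and then uses the convexity of $\psi$.

If $\Lambda\le\sqrt W$, then $1-e^{-\Lambda}\ge\Lambda/(3\sqrt W)$. If $\Lambda\ge\sqrt W$, then $W\psi(\Lambda/W)\ge\Lambda\sqrt W\,\psi(1/\sqrt W)\ge\Lambda/(3\sqrt W)$, because $\psi(s)\ge s^2/3$ on $[0,1]$. Adding the two bounds on $V$ gives $2V\ge\mathbb E\Lambda/(3\sqrt W)$.

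For the upper bound, fix a largest antichain. Take one outcome of weight $1$ owned by each member, and one ownerless outcome of weight $\sqrt W$. Each member receives a signal saying whether the outcome is one of two: its own or the ownerless one. Let $\mathcal F_k$ be generated by the signals of members $j\preceq k$. Every nonzero posterior is $1/(1+\sqrt W)$, so the ratio is at most $\big(W/(1+\sqrt W)+\sqrt W\big)/W\le2/\sqrt W$. $\square$

By comparison, greedy choices along the same wiring guarantee only $\Theta(1/W)$ [11].

### 5.4 Many sweeps

For a general family $\Gamma$, let $\kappa=\inf\bar g(\nu_1,\dots,\nu_K)/\mathbb E_\nu g$. The infimum is over $g\in\Gamma$ and distributions $\nu$ on $\Sigma^K$ with marginals $\nu_k$ and $\mathbb E_\nu g>0$. This is the *correlation gap* [1], written as a ratio at most one. For coverage it equals $1-(1-1/K)^K$.

**Theorem 8.** *Suppose that $\Sigma$ contains a symbol $0$, and that each $g\in\Gamma$ vanishes exactly at $(0,\dots,0)$. For $C$ sweeps, $\kappa-O(C^{-1/2})\le\rho\le\kappa$.*

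*Proof.* Trivial $\sigma$-fields give the upper bound. For the lower bound, fix a structure and let $\theta=\mathbb P[z\ne0]$, which is $O(\mathbb E\,g(z))$.

For each $k$ and each $\sigma\ne0$, the conditional probabilities of $z_k=\sigma$ form a martingale along the schedule, starting from the $\sigma$-field generated by $g$. At any time, the second moments of these martingales sum to at most $K\theta$. So in some sweep their expected squared increments total at most $K\theta/C$.

Let $\tau$ select that sweep, and let $\pi'_k$ be the posterior of $z_k$ at its end. These posteriors are taken with respect to one common $\sigma$-field, so $\mathbb E\,\bar g(\pi')\ge\kappa\,\mathbb E\,g(z)$.

Write $\bar g$ as a multilinear polynomial in the probabilities of the nonzero symbols. It has no constant term, and its linear terms have the same expectation at $\pi'$ as at $\pi_\tau$. In each higher monomial, replace one factor at a time. The change in that factor has $L^2$ norm at most $\sqrt{K\theta/C}$, some other factor has $L^2$ norm at most $\sqrt\theta$, and the remaining factors lie in $[0,1]$. By Cauchy–Schwarz, $|V(\tau)-\mathbb E\,\bar g(\pi')|=O(\theta/\sqrt C)$. $\square$

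## 6 Related Work

The idea of replacing each step of an offline algorithm by a no-regret learner is due to [15, 18], and [10] extended it to assignments. Niazadeh *et al.* [13] developed it for a broad class of greedy algorithms. Si Salem *et al.* [17] instead learn a concave relaxation centrally and then round. These works start from an algorithm or a relaxation, whereas Lemma 2 derives optimal rewards from the wiring. Sampling from a posterior goes back to Thompson [19]. The duality between feasible posteriors and linear bets, which underlies Lemma 2, is familiar from no-trade theorems; see [3].

Our lower bound uses the established technique of hiding the relevant input among identically distributed decoys and eliminating messages one at a time [2, 4, 5, 6, 8]. For auctions and distributed coverage, that technique has given bounds on the order of the ratio for particular round structures. Here the decoys are built from an arbitrary information structure, and Theorem 3 shows that the resulting bound is always tight. Raghavendra's theorem for constraint satisfaction [16] has the same form: a single optimization problem determines both the algorithm and the hardness.

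The closest result to Theorem 5 is that of [6]. That paper also achieves $3/4$ for simultaneously *allocating* goods to two binary XOS bidders. This is consistent with our bound, since an allocation neither names the bidders' sets nor estimates their welfare.

For submodular maximization under a cardinality constraint with a value oracle, Feldman *et al.* [9] proved that the one-way threshold is $2/3$ for two players and tends to $1/2$ for many. Multi-pass streaming algorithms appear in [14], and a lower bound of $\Omega(1/\varepsilon)$ passes appears in [20]. Those models differ from ours in the constraint and in the access to the objective. The tight example in Theorem 6 is a form of the triangular instance of Karp, Vazirani and Vazirani [12].

## 7 Conclusions

For every fixed schedule and finite utility family, the quantity (2.1) is the optimal ratio for search, for estimation, and for online learning. It is attained by the architecture of TGBANDIT, with one experts algorithm per turn, once greedy marginal gains are replaced by prices.

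Three limits should be noted. The results concern utilities given user by user, rather than through a value oracle. The online algorithm uses full-information feedback about each position's own items. Finally, although the error bounds of Theorems 3 and 4 are linear in the number of turns, the linear program for the prices is exponential in it.

## Appendix A: Proofs

We prove Theorem 1. Choose an information structure with $\mu:=\mathbb E\,g(z)>0$ and $V^*:=\max_\tau V(\tau)\le(\rho+\varepsilon/2)\mu$. Set $\eta=\varepsilon\mu/20$, $c=\eta^2/J$ and $M=\lfloor e^{cN}\rfloor$. Since $\rho+\varepsilon\le2$,
$$(\rho+\varepsilon)(\mu-\eta)\ge V^*+8\eta. \tag{A.1}$$

**The instance.** Draw independent outcomes $\omega=(\omega_1,\dots,\omega_N)$ from the structure, and give user $u$ the type $g(\omega_u)$. Let $Y_v$ record, for every user, the atom of $\mathcal F_v$ containing $\omega_u$. Then $Y_v$ determines the types and every $Y_w$ with $w\prec v$.

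Fix a position $k$ with turns $v_1\prec\dots\prec v_{r_k}$. Its *planted item* is $X_k^{r_k}=(z_k(\omega_u))_{u\le N}$. For $\ell=r_k,\dots,1$, proceed as follows.

- Let $\nu_k^\ell(\cdot\mid y)$ be the conditional distribution of $X_k^\ell$ given $Y_{v_\ell}=y$.
- Draw a slot $I_k^\ell$ uniformly from $[M]$.
- Let $X_k^{\ell-1}$ be the $M$-tuple with $X_k^\ell$ in slot $I_k^\ell$, and with independent *decoys* drawn from $\nu_k^\ell(\cdot\mid Y_{v_\ell})$ in the other slots.

All draws use fresh randomness. The nested tuple $X_k^0$ has $M^{r_k}$ leaves, and these form the list $P_k$, indexed by their addresses in $[M]^{r_k}$. The planted item has address $(I_k^1,\dots,I_k^{r_k})$.

**Lemma 9.** *With probability at least $1-e^{-\eta^2N}$, every assignment that uses no planted address has value at most $V^*+\eta$.*

*Proof.* We first claim that, given $Y_{v_\ell}$, the leaf of $X_k^\ell$ at any fixed address has the same distribution as the planted item. This is trivial for $\ell=r_k$. If it holds for some $\ell\ge2$, then it holds for every leaf of $X_k^{\ell-1}$ given $Y_{v_\ell}$, and hence also given the coarser $Y_{v_{\ell-1}}$. The distribution in question is the product over users of the posteriors $\pi_{v_\ell}(\omega_u)$.

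Now condition on the slots $I_k^\ell$, and fix a non-planted address for each position. If the address for $k$ first differs from the planted one at level $\ell$, put $\tau(k)=v_\ell$. The addressed item lies in a decoy of that level. Given $\omega$, the $K$ chosen items are therefore independent, with the product distributions just described.

The value of the assignment is thus an average of $N$ independent variables in $[0,1]$ with mean $V(\tau)\le V^*$. By Hoeffding's inequality, it exceeds $V^*+\eta$ with probability at most $e^{-2\eta^2N}$. There are at most $M^J\le e^{\eta^2N}$ assignments. $\square$

The next lemma says that a short transcript reveals little beyond the variables $Y_v$.

**Lemma 10.** *Fix a deterministic protocol with $B$-bit messages $\Pi_v$, and let $\delta=\sqrt{B\ln2/(2M)}$. There are kernels $\bar q_v$, determined by the protocol and the distributions $\nu_k^\ell$, with the following property. Generate an ideal transcript, in an order consistent with the schedule, by drawing $\tilde\Pi_v\sim\bar q_v(\cdot\mid Y_v,\tilde\Pi_{\prec v})$ with fresh randomness. Then, with $I=(I_k^{r_k})_{k\le K}$,*
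$$d_{\rm TV}\big((\omega,I,\Pi),\,(\omega,I,\tilde\Pi)\big)\le J\delta.$$

*Proof.* For a downward-closed set $\mathcal D$ of turns, let $\ell_k$ be the number of turns of $k$ in $\mathcal D$. Let $Z_{\mathcal D}$ consist of $\omega$, $I$, and all $X_k^\ell$ with $\ell\ge\ell_k$. We add turns one at a time and show that
$$d_{\rm TV}\big((Z_{\mathcal D},\Pi_{\mathcal D}),(Z_{\mathcal D},\tilde\Pi_{\mathcal D})\big)\le|\mathcal D|\,\delta. \tag{A.2}$$
This is trivial for $\mathcal D=\emptyset$. Suppose that $\mathcal D'=\mathcal D\cup\{v\}$ is downward closed, and that $v$ is the $\ell$th turn of position $k$.

*The real message.* Given $Z_{\mathcal D}$, the $K$ lists are independent, and the distribution of $P_k$ depends only on $X_k^{\ell-1}$ and $Y_v$. The event that $\Pi_{\mathcal D}$ takes a given value is an intersection of conditions, one on each list. The condition on $P_k$ involves only the types, the earlier messages of $k$, and the messages that $k$ had heard. All of these messages precede $v$.

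Hence the distribution of $\Pi_v$ given $(Z_{\mathcal D},\Pi_{\mathcal D})$ has the form
$$q_v(\cdot\mid X_k^{\ell-1},Y_v,\Pi_{\prec v}).$$
Where the condition on $P_k$ has probability zero, let $q_v$ output a fixed message. Define $\bar q_v$ by averaging $q_v$ over a first argument consisting of $M$ independent draws from $\nu_k^\ell(\cdot\mid Y_v)$.

*A hybrid.* Starting from $(Z_{\mathcal D},\tilde\Pi_{\mathcal D})$, draw the next message from $q_v(\cdot\mid X_k^{\ell-1},Y_v,\tilde\Pi_{\prec v})$, and then discard $X_k^{\ell-1}$. The same operation applied to the real experiment produces $(Z_{\mathcal D'},\Pi_{\mathcal D'})$. By (A.2), the hybrid is within $|\mathcal D|\delta$ of the real experiment. It remains to show that it is within $\delta$ of the ideal one.

*One more message.* The messages $\tilde\Pi_{\prec v}$ are generated from $Y_v$ and fresh randomness. So, given $(Y_v,\tilde\Pi_{\prec v})$, the slot $I_k^\ell$ is uniform, and $X_k^\ell$ is an independent draw from $\nu:=\nu_k^\ell(\cdot\mid Y_v)$. Moreover, given $(Z_{\mathcal D'},I_k^\ell,\tilde\Pi_{\mathcal D})$, the other $M-1$ entries of $X_k^{\ell-1}$ are still independent draws from $\nu$.

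Fix $(Y_v,\tilde\Pi_{\prec v})$. Let $\xi_1,\dots,\xi_M$ be independent draws from $\nu$, and let $\zeta$ be the message drawn from $q_v$ on this tuple. By the preceding paragraph, the conditional distance between the hybrid and the ideal experiment is at most
$$\frac1M\sum_{i=1}^M\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\zeta\mid\xi_i),\mathrm{Law}(\zeta)\big)\le\sqrt{\frac1{2M}\sum_{i=1}^M\mathrm I(\xi_i;\zeta)}\le\sqrt{\frac{\mathrm H(\zeta)}{2M}}\le\delta.$$
Here mutual information $\mathrm I$ and entropy $\mathrm H$ are measured in nats. The first inequality combines those of Pinsker and Jensen, and the second uses the independence of the $\xi_i$. This proves (A.2) for $\mathcal D'$. $\square$

*Proof of Theorem 1.* Messages have at most $\sqrt M$ bits, so $J\delta=o(1)$ as $N\to\infty$. The bounds below hold for each fixing of the protocol's randomness, and hence on average over it.

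*Search.* In the ideal experiment, $I$ is uniform and independent of $(\omega,\tilde\Pi)$. By Lemma 10, the referee therefore names a planted address with probability at most $K/M+J\delta$. Together with Lemma 9, this gives
$$\mathbb E f(S)\le V^*+\eta+o(1). \tag{A.3}$$
The planted assignment has expected value $\mu$. By (A.1), the search ratio is less than $\rho+\varepsilon$.

*Estimation.* Form a second information structure by replacing each $z_k$ with an independent sample from its posterior at the last turn of $k$, keeping the same $\sigma$-fields. Build a second instance from it in the same way.

The distribution of $(Y_v)_v$ is unchanged. So is the joint distribution of each planted item with the $Y_v$ of its own position. Hence the $\nu_k^\ell$ and the $\bar q_v$ are unchanged, and by Lemma 10 the referee's views in the two instances are within distance $2J\delta=o(1)$.

In the first instance, $\mathsf{OPT}\ge\mu-\eta$ with probability $1-o(1)$. In the second, each planted item is itself distributed as a last-level decoy given the original outcomes. The argument of Lemma 9 then covers all addresses, and $\mathsf{OPT}\le V^*+\eta$ with probability $1-o(1)$.

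By (A.1), a protocol with estimation ratio $\rho+\varepsilon$ would output more than $V^*+\eta$ with probability at least $2/3-o(1)$ in the first instance, and at most $1/3+o(1)$ in the second. This contradiction proves (a).

*Online learning.* Given the first instance, use shared randomness to draw $T$ users independently and uniformly from its population. At turn $v$, position $k(v)$ simulates module $v$ for all $T$ rounds and sends everything that the module sends. This is possible because a module depends only on its own items and on its predecessors, and it takes at most $Tb\le\sqrt M$ bits. The referee outputs $S_t$ for a uniformly random $t$.

Since $S_t$ is chosen before user $t$ is revealed, $\mathbb E f_t(S_t)=\mathbb E f(S_t)$. By (A.3), the learner's expected total reward is at most $(V^*+\eta+o(1))T$. The planted assignment has expected total reward $\mu T$. By (A.1), the expected $(\rho+\varepsilon)$-regret is at least $\eta T\ge cT$ for large $N$, so some fixed sequence of users has at least this much regret. This proves (b). $\square$
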